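# Jumps versus Measurements: Optimal Exponents for Deterministic Model-Free Optimization of Strict-Saddle Costs on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid dynamics can overcome the topological obstructions to robust global optimization on compact manifolds. This paper determines how much their jumps reduce the number of measurements of an unknown cost. We fix a compact connected boundaryless Riemannian manifold of dimension $n\ge3$. We consider costs with bounded $C^3$ norm, a unique local minimizer, and the strict-saddle property with margin $\varepsilon$. An algorithm is deterministic, reacts continuously to its measurements between jumps, and may be reset arbitrarily at each jump. We prove that, with at most $J$ jumps, the number of measurements needed to reach accuracy $\varepsilon^{3/2}$ is
$$\max\Big\{\varepsilon^{-\frac{n-1}{3}}(J+1)^{-\frac{2n-5}{9}},\ \varepsilon^{-\frac{3(n-1)}{2(n+2)}}\Big\}$$
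up to a factor $\varepsilon^{o(1)}$, uniformly in $J$. Thus the optimal exponent for smooth algorithms grows linearly with the dimension, while the one for hybrid algorithms stays below $3/2$. An algorithm that attains the best exponent needs essentially as many jumps as measurements. The lower bound combines Brouwer's fixed point theorem with a multiscale construction of costs without spurious minima.

## I. Introduction

We study the problem
$$\min\ \phi(z)\quad\text{subject to}\quad z\in M,\tag{1}$$
where $M$ is a compact $n$-dimensional Riemannian manifold and the smooth cost $\phi$ can only be measured.

No continuous vector field on such a manifold has a globally asymptotically stable equilibrium [2]. Ochoa and Poveda [1] pointed out that smooth model-free algorithms may inherit this obstruction. They avoided it with a hybrid system [3] that switches between warped copies of the cost; see also [4]. These results are qualitative. They also leave open whether a model-free algorithm needs jumps at all, once it may choose its initial condition and use memory, clocks and several sensors. Exhaustive search, for example, never jumps. The question is therefore quantitative: how many measurements does a given number of jumps save?

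We consider strict-saddle costs [5] with a unique local minimizer. Here the only obstacles are saddles and maxima, the kinds of critical points that the topology of $M$ can force. Cubic regularization handles such costs in $O(\varepsilon^{-3/2})$ iterations [6], [7], which is the optimal rate for finding stationary points in high dimension [8]. Its iteration map is discontinuous at saddles.

Gradient descent is continuous, and it can be exponentially slow near saddles [9]. Kontogiannis, Panageas and Pollatos [10] proved a broader barrier for efficient continuous update rules that seek second-order stationary points. Their result is conditional on $\mathrm{PLS}\ne\mathrm{CLS}$ and concerns white-box computation. The idea of counting discontinuous decisions goes back to Smale [11].

In fixed dimension, the query complexity of finding first-order stationary points was studied in [12]–[14], and recently in [15], [16]. Trade-offs with the number of parallel rounds appear in [17]. These results do not determine the value of a jump, because an algorithm can be fully adaptive between two jumps.

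The main contribution of this paper is the optimal exponent for every jump budget, on every compact connected boundaryless manifold of dimension $n\ge3$. It applies to deterministic algorithms and to the strict-saddle class above.

- Without jumps, the complexity is $\varepsilon^{-(n-1)/3+o(1)}$.
- With $J$ jumps, it decreases by a factor $(J+1)^{(2n-5)/9}$, until jumps and measurements are equally numerous.
- From then on, it equals $\varepsilon^{-3(n-1)/(2n+4)+o(1)}$. This is the complexity for unrestricted deterministic algorithms.

To our knowledge, neither endpoint had been determined in the literature.

Several ingredients have precedents. The upper bound adapts trapping and the cut-and-flow method [13], [14]. The lower bound keeps the minimizer in a well-connected unexplored region, as in the separator arguments of [18]. It moves through nested boxes, as in strategies for the three-dimensional angel game [19]. Nested platforms and channels with cubic walls are used in [15] for a first-order problem on $\mathbb R^d$. Negative curvature is used in [10] to join regions with conflicting slopes. Here the platforms are perforated grids built online around earlier measurements, and a fixed point argument neutralizes all adaptation between jumps.

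Section II introduces the model. Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries

### A. Notation

Closed balls are denoted by $B(z,r)$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. We set
$$\varrho=\sqrt\varepsilon,\qquad \alpha=\frac{3(n-1)}{n+2},\qquad \kappa(x)=\sqrt{1+|x|^2}.$$
Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$ or $J$. We fix a smooth step $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $\omega'\ge\omega(1-\omega)$. One choice on $(0,1)$ is $\omega(t)=(1+e^{1/t-1/(1-t)})^{-1}$.

### B. Riemannian Manifolds and Costs

**Standing Assumption 2.1.** The Riemannian manifold $M$ is compact, connected, has no boundary, and has dimension $n\ge3$.

Let $\mathcal B$ be the set of $\phi\in C^\infty(M)$ whose covariant derivatives of orders $0$ to $3$ are bounded by $1$.

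**Definition 2.1.** A cost $\phi\in\mathcal B$ belongs to $\mathcal F_\varepsilon$ if it has a minimizer $z^*$ such that:

- (B$_1$) $\operatorname{Hess}\phi\succeq\varrho I$ on $B(z^*,\varrho)$.
- (B$_2$) At each point outside this ball, $|\operatorname{grad}\phi|\ge\varepsilon$ or $\lambda_{\min}(\operatorname{Hess}\phi)\le-\varrho$.

Such a cost has no local minimizer other than $z^*$.

### C. Hybrid Algorithms

A *measurement* at $z$ reveals the restriction of $\phi$ to $B(z,\varrho)$. This strengthens the lower bound, since it includes all derivatives. Our algorithms use only the value $\phi(z)$.

**Definition 2.2.** A *plan* is a sequence of maps $X_k:\mathcal B\to M$ that are continuous for the $C^\infty$ topology and causal. Causal means that $X_k(\phi)=X_k(\tilde\phi)$ whenever $\phi=\tilde\phi$ on $B(X_i(\phi),\varrho)$ for all $i<k$.

An *algorithm* starts with a fixed plan and measures at $X_1(\phi),X_2(\phi),\dots$. After any measurement it may *jump*, that is, start a new plan, or it may stop and output a point $\hat z$. These decisions, the new plans and the output are arbitrary functions of what has been revealed.

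The final read-out is not counted as a jump. With unlimited jumps, the definition includes every deterministic algorithm. If several continuations are allowed, as in a hybrid inclusion, we require all of them to succeed.

Let $\mathsf K(\varepsilon,J)$ be the least $K$ for which some algorithm, using at most $J$ jumps and $K$ measurements, achieves
$$\phi(\hat z)-\min_M\phi\le\varepsilon^{3/2}\qquad\text{for every }\phi\in\mathcal F_\varepsilon.\tag{2}$$

## III. Main Results

### A. The Trade-Off between Jumps and Measurements

Define
$$\Phi(\varepsilon,J)=\max\Big\{\varepsilon^{-\frac{n-1}{3}}(J+1)^{-\frac{2n-5}{9}},\ \varepsilon^{-\alpha/2}\Big\}.$$

**Theorem 3.1.** Under Standing Assumption 2.1, there is $C=C(M)$ with the following property. For every $\delta>0$ there is $\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$ and all integers $J\ge0$,
$$\varepsilon^{\delta}\,\Phi(\varepsilon,J)\ \le\ \mathsf K(\varepsilon,J)\ \le\ C\,\Phi(\varepsilon,J).$$
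The upper bound uses only values of the cost.

The two terms of $\Phi$ agree when $J+1=\varepsilon^{-\alpha/2}$. Hence an algorithm with $\varepsilon^{-\alpha/2+o(1)}$ measurements needs $\varepsilon^{-\alpha/2+o(1)}$ jumps in the worst case.

**Remark 3.1.** For $\phi\in\mathcal F_\varepsilon$, a point with $|\operatorname{grad}\phi|<\varepsilon$ and $\operatorname{Hess}\phi\succ-\varrho I$ lies in $B(z^*,\varrho)$. By convexity it satisfies (2). The lower bound therefore also holds for finding second-order stationary points of costs in $\mathcal B$.

### B. Consequences for Hybrid Dynamical Systems

Consider a hybrid system with state $\xi$, a fixed initial condition, and $N_s$ sensors at smooth positions $\pi_i(\xi)\in M$. Let $y=(\phi(\pi_i(\xi)))_i$ and
$$\dot\xi=\mathsf F(t,\xi,y)\ \text{ if }(t,\xi,y)\in\mathsf C,\qquad \xi^+\in\mathsf G(t,\xi,y)\ \text{ if }(t,\xi,y)\in\mathsf D.\tag{3}$$
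Assume that $\mathsf F$ is defined everywhere and locally Lipschitz. Assume also that, for $\phi\in\mathcal B$, its flow is forward complete and moves the sensors at speed at most $1$. The data $\mathsf C,\mathsf D,\mathsf G$ are arbitrary, and the whole system may depend on $\varepsilon$.

**Corollary 3.2.** Suppose that, for each $\phi\in\mathcal F_\varepsilon$, every maximal solution of (3) yields an output satisfying (2) within time $T$ and $J$ jumps. The stopping time and the output may be any functions of the past states and measurements. Then, for $\varepsilon<\varepsilon_0(M,\delta)$,
$$N_s\big(T\varepsilon^{-1/2}+J+1\big)\ge\varepsilon^\delta\,\Phi(\varepsilon,J).$$

*Proof.* From the initial state, and from the state after each jump, list the sensor positions along the flow of $\mathsf F$ at time steps $\varrho$. Between steps, each sensor stays in the ball just revealed. Uniqueness and continuous dependence for ODEs show that this list is a plan. Now apply Theorem 3.1. ∎

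Smooth extremum seeking is the case $J=0$, whatever its filters and deterministic dithers.

### C. Applications

The table lists the exponents of $1/\varepsilon$ for the joint attitude of several rigid bodies.

| Manifold | $n$ | No jumps | Unlimited jumps |
|---|---|---|---|
| $\mathrm{SO}(3)$ | 3 | $2/3$ | $3/5$ |
| $\mathrm{SO}(3)^2$ | 6 | $5/3$ | $15/16$ |
| $\mathrm{SO}(3)^{10}$ | 30 | $29/3$ | $87/64$ |

For $n\ge6$, no algorithm without jumps matches the rate $\varepsilon^{-3/2}$ of cubic regularization. The number of jumps necessary and sufficient to match it is $\varepsilon^{-3(2n-11)/(4n-10)+o(1)}$.

## IV. Analysis and Proofs of Main Results

Throughout, $\varepsilon$ is sufficiently small. Section IV-A proves the upper bound. Sections IV-B and IV-C construct the hard costs, and Sections IV-D and IV-E prove the lower bound.

### A. Proof of the Upper Bound

Let $\phi\in\mathcal F_\varepsilon$. Since $z^*$ is the only local minimizer, every proper open set $U\ni z^*$ satisfies
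$$\min_{M\setminus U}\phi=\min_{\partial U}\phi.\tag{4}$$

**Lemma 4.1.** If $r\ge100\varrho$ and $d(z,z^*)\ge2r$, then $\min_{B(z,r)}\phi\le\phi(z)-\varepsilon r/5$.

*Proof.* Suppose $d(z',z^*)>2\varrho$, and minimize $\phi+\frac\varrho4d(\cdot,z')^2$ over $B(z',\varrho)$. An interior minimizer would have $|\operatorname{grad}\phi|\le\varepsilon/2$ and $\operatorname{Hess}\phi\succeq-\frac34\varrho I$, contrary to (B$_2$). So some boundary point has cost at most $\phi(z')-\varrho^3/4$. Repeat this step $\lfloor r/\varrho\rfloor$ times, starting from $z$. ∎

Fix $r_*$ so that each $\exp_z$ is a 2-bi-Lipschitz diffeomorphism on the ball of radius $10r_*$. Cutting off local orthonormal frames gives finitely many linear maps $E_i(z):\mathbb R^n\to T_zM$. They are continuous in $z$, have norm at most $1$, and at each $z$ one of them is an isometry.

The functions $v\mapsto\phi(\exp_zE_i(z)v)$ have uniformly bounded third derivatives for $|v|\le10r_*$. Thus $O(1)$ values on a ball of radius $t$ give a quadratic model with error $O(t^3)$ on that ball. The model is linear in the values.

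Cut the ball $|v|\le2r$ by coordinate hyperplanes into cells of diameter at most $r/100$. Let the *wall* $W(z,r)$ be the union of the images of these cuts under all the maps $\exp_z\circ E_i(z)$. Estimating $\phi$ on the wall with error $e$ takes
$$O\big(1+(r^3/e)^{(n-1)/3}\big)\tag{5}$$
measurements. The same count holds for a geodesic sphere of radius $r$. If $d(z,z^*)\le r$, then $z^*$ lies in a closed cell of diameter at most $r/50$ whose boundary is in the wall. By (4),
$$d(y,z^*)>r/50\quad\Longrightarrow\quad\phi(y)\ge\min_{W(z,r)}\phi.\tag{6}$$
This also holds, trivially, if $z^*$ is on the wall.

**Lemma 4.2.** For $z\in M$ and $\varrho\le r\le r_*$, there is a routine without jumps that uses $O((r/\varrho)^{2(n-1)/3})$ measurements. It produces finitely many *final models*, each with error at most $\varrho^3/4$. If $d(z,z^*)\le r$, one of them covers $z^*$.

*Proof.* While $r\ge2000\varrho$, estimate $\phi$ on $W(z,r)$ with error $e=\varepsilon r/1000$. Evaluate the models on a fixed finite set of parameters $(i,v)$, fine enough that the true minimum over it is within $e$ of $\min_W\phi$. Let $\hat\mu$ be the least estimate. Give an estimate $\hat\phi$ the weight $(\hat\mu+e-\hat\phi)_+$.

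Replace $z$ by the exponential of the weighted mean of the vectors $E_i(z)v$, and halve $r$. This update is continuous in $z$ and in the data, for every cost.

Suppose $d(z,z^*)\le r$. A point of positive weight has cost at most $\min_W\phi+4e$. By Lemma 4.1 and (6), a point at distance at least $r/10$ from $z^*$ has cost at least $\min_W\phi+10e$. So all points of positive weight are within $r/10$ of $z^*$, and the new center is within $2r/5$.

The counts (5) form a geometric series. Once $r<2000\varrho$, cover $B(z,r)$ by $O(1)$ final models. ∎

Our algorithms output a point of least estimated value among all final models. This gives (2) as soon as one final model covers $z^*$. Running Lemma 4.2 from each point of a fixed $r_*$-net proves the upper bound for $J=0$, and hence for bounded $J$.

For larger $J$, take $\rho\in[100\varrho,r_*/2]$. A *phase* at $z$ runs Lemma 4.2 with radius $2\rho$. It then estimates $\phi$ on $\partial B(z,\rho)$ with error $\varepsilon\rho/100$ and jumps to the best estimated point.

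A phase takes $O((\rho/\varrho)^{2(n-1)/3})$ measurements. If $d(z,z^*)\le2\rho$, it covers $z^*$. Otherwise the minimum over $B(z,\rho)$ is on the boundary, and by Lemma 4.1 the phase lowers the cost by at least $\varepsilon\rho/10$.

Suppose $d(z,z^*)\le r$ with $r>\rho$, and put $N=\lceil(r/\rho)^\alpha\rceil$. Estimate $\phi$ on $W(z,r)$ with error $\varepsilon\rho N/100$, jump to the best point, and run $N$ phases. Either $z^*$ has been covered, or the cost is now below $\min_W\phi$. In the second case, (6) lets us restart from the current point with radius $r/2$. Since $(3-\alpha)(n-1)/3=\alpha$, the wall costs $O(N(\rho/\varrho)^{2(n-1)/3})$ measurements, as do the phases.

Start from each point of the net with $r=r_*$, halve until $r\le\rho$, and finish with Lemma 4.2. In total this uses at most $C\rho^{-\alpha}$ jumps and $O(\rho^{-\alpha}(\rho/\varrho)^{2(n-1)/3})$ measurements. The choice $\rho=\max\{(C/J)^{1/\alpha},100\varrho\}$ gives the upper bound, because $1-\frac{2(n-1)}{3\alpha}=-\frac{2n-5}9$. ∎

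### B. Networks and Their Floors

We now work in $\mathbb R^n$. Distances to segments and graphs are taken in the sup norm. Put $\theta=1/(1000n)$ and $\lambda=17/8$. In this subsection, constants depend only on $n$, and $\ell$ is large.

A *network* of spacing $\ell$ is a finite connected union $\mathcal N$ of edges of the lattice $\ell\mathbb Z^n$. Its vertices carry heights $h$ that differ by at most $\lambda\ell$ along each edge. A directed edge *descends* if the height drops by exactly $\lambda\ell$. A *sink* is a vertex from which no edge descends. The *tube* $\mathcal T$ is the closed $2\theta\ell$-neighborhood of $\mathcal N$.

**The cutoff.** Let $\beta(t)=1-\omega(|t|/\theta-1)$, and let $E_a$ be the set of directions of the edges at a vertex $a$. On the cell $x=a+\ell y$, $|y|_\infty\le1/2$, define
$$\chi=\prod_i\beta(y_i)+\sum_{i:\ \operatorname{sign}(y_i)e_i\in E_a}(1-\beta(y_i))\prod_{k\ne i}\beta(y_k).$$
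Set $\chi=0$ on all other cells. The formulas agree near common faces. So $\chi$ is smooth, is supported in $\mathcal T$, and equals $1$ within distance $\theta\ell$ of $\mathcal N$. Also $D^k\chi=O(\ell^{-k})$.

Let coordinate $i$ fail independently with probability $1-\beta_i$, where $\beta_i=\beta(y_i)$. Then $\chi$ is the probability that nothing fails, or that exactly one coordinate fails and $\operatorname{sign}(y_i)e_i\in E_a$. This event is monotone. The Efron–Stein inequality [20] gives $\chi(1-\chi)\le\sum_i\beta_i(1-\beta_i)\,\partial\chi/\partial\beta_i$. Consequently,
$$y_i\,\partial_i\chi\le0\ \text{ for all }i,\qquad\ell|\nabla\chi|\ge c\,\chi(1-\chi).\tag{7}$$

**The floor.** For each vertex $a$ and each $e\in E_a$, write $x-a=te+x_\perp$ and put
$$P_{a,e}(x)=h(a)+\kappa(x-a)+\frac{t^2+(3/\theta)|x_\perp|^2}{\ell}.$$
We call these functions *pieces*. Let $\zeta_{a,e}$ be a rescaled fixed cutoff, equal to $1$ within distance $\ell/8$ of the edge and to $0$ beyond $\ell/4$. Near $\mathcal T$ define
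$$U=\sum_{a,e}\zeta_{a,e}\exp(-P_{a,e}),\qquad F=-\log U.$$

**Lemma 4.3.** On $\mathcal T$:

(a) $|F|\le\max|h|+C\ell$, and $|D^kF|\le C_0$ for $k=1,2,3$.

(b) $\Delta F\le|\nabla F|^2-1/2$ outside the balls of radius $8n$ about the sinks.

(c) Where $\chi<1$, there is $v$ with $|v|\le\sqrt n$, $\partial_vF\ge\theta$ and $\partial_v\chi\le0$.

(d) On the middle half of an edge that descends in direction $e_1$, we have $\partial_1F\le-1/32$ and $\partial_1\chi=0$. The same holds on the cell of a degree-two vertex inside a straight run that descends in direction $e_1$.

(e) If all neighbors of $a$ have height $h(a)+\lambda\ell$, then on $B(a,8n)$ the first two derivatives of $F-\kappa(\cdot-a)$ are $O(1/\ell)$.

*Proof.* Let $x=a+\ell y\in\mathcal T$ lie in the cell of $a$. Only edges at $a$ contribute to $U$. Each contributes an *own* piece, based at $a$, and a *neighbor* piece. For any piece with $|x_\perp|_\infty\le2\theta\ell$, and with $\tau=t/\ell$,
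$$0\le(P-h)/\ell-|\tau|-\tau^2\le1/64.\tag{8}$$

We first show that $e^{-P}\le U$ on $\mathcal T\cap\operatorname{supp}\zeta$ for every piece. This is clear where $\zeta=1$. Elsewhere, $x$ lies along another edge $e'\in E_a$, at a position $\tau\in[1/8,1/4]$, and $\zeta_{a,e'}(x)=1$. Compare with $P_{a,e'}$, which is at most $h(a)+\ell$:

- Pieces of edges perpendicular to $e'$ are at least $h(a)-\lambda\ell+3\ell/(64\theta)$, which is larger.
- The own piece of the edge $-e'$ equals $P_{a,e'}$.
- By (8), its neighbor piece exceeds $P_{a,e'}$ by at least $\ell(2\tau-1/8-1/64)>0$.

The first three derivatives of the contributing pieces are bounded, so $|D^kU|\le CU$, and (a) follows. Derivatives of the cutoffs are $O(1/\ell)$. With the probability weights $\pi=\zeta e^{-P}/U$, we obtain
$$\nabla F=\sum\pi\nabla P+O(1/\ell),\qquad\Delta F-|\nabla F|^2=\sum\pi\,(\Delta P-|\nabla P|^2)+O(1/\ell).\tag{9}$$

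(b) At distance at least $8n$ from its base point, a piece has $|\nabla P|^2\ge63/64$ and $\Delta P\le1/8+O(1/\ell)$. Now let $x$ be within $8n$ of a vertex that is not a sink. A neighbor piece is then lower than every own piece by $\ell/8-O(1)$, so the own pieces have exponentially small weight. Apply (9).

(c) Let $I=\{i:|y_i|>\theta\}$, which is nonempty, and let $v=\sum_{i\in I}\operatorname{sign}(y_i)e_i$. Then $\partial_v\chi\le0$ by (7), and own pieces have $\partial_vP\ge2\theta$.

Consider the piece based at $a+\ell e$, where $e=\pm e_i\in E_a$. It has $\partial_{-e}P\in[1,4]$, and $\operatorname{sign}(y_k)\partial_kP\ge6$ for each $k\in I\setminus\{i\}$. If such a $k$ exists, then $\partial_vP\ge2$. If $I=\{i\}$, then $\chi<1$ forces $v=-e$, so $\partial_vP\ge1$. Apply (9).

(d) The claim about $\chi$ follows from its formula. On the middle half of the edge, (8) shows that the piece based at the lower end is below the other by at least $\ell/2$. It has $\partial_1P\le-1$.

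In a straight run, the upstream piece has exponentially small weight. By (8), so do the own pieces when $y_1\ge-1/32$. In all remaining cases $\partial_1P\le-1/16$.

(e) The neighbor pieces have exponentially small weight. On this ball, each own piece is $h(a)+\kappa(\cdot-a)+O(1/\ell)$ in $C^2$. ∎

Enlarge $C_0\ge1$ so that it also bounds the first three derivatives of $\kappa$. Note that $\kappa$ satisfies the inequality in (b) outside $B(0,8n)$.

**Digging.** Fix a nondecreasing $\psi:[0,1]\to[0,1]$, smooth except at $1/4$, such that:

- $\psi(t)=(t-1/4)_+^3$ on $[0,1/2]$, and $\psi'>0$ on $(1/4,3/4]$;
- $\psi(3/4)\ge1-\theta/(4nC_0)$, and $\psi=1$ on $[7/8,1]$.

Some edges $[a,a+\ell e_1]$ that descend in direction $e_1$ will be designated as *ramps*. For a ramp, put $\omega_a(x)=\omega(2(x_1-a_1)/\ell-1/2)$. A *staircase* is a smooth function $S:\mathcal T\to[0,\ell^3]$ that is locally constant except on the middle halves of ramps. There it equals a constant plus a positive multiple of $\omega_a$.

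We want functions $f$ that satisfy, for some $c_0=c_0(n)>0$,
$$|\nabla f|\ge c_0\quad\text{or}\quad\Delta f\le-c_0.\tag{$\star$}$$
The inequality in Lemma 4.3(b) implies $(\star)$. The next lemma lowers a background $B$ to the floor $F$ without creating a minimum on the walls.

**Lemma 4.4.** There is $\Lambda=\Lambda(n)\ge2$ with the following property for large $\ell$. Let $x\in\mathcal T$ with $\chi(x)<1$. Let $B$ be smooth near $x$ and satisfy
$$|D^kB|\le C_0\ \ (k=1,2,3),\qquad|B|+|F|\le\ell^3,\qquad\Delta B\le|\nabla B|^2-1/2$$
at $x$. Let $S$ be a staircase, and put $H=\Lambda\ell^3+B-F+S$. Then $f=B-\psi(\chi)H$ satisfies $(\star)$ at $x$.

*Proof.* Write $V=H/\ell^3$. Then $V\in[\Lambda/2,2\Lambda]$, and $|D^kV|\le C\ell^{-k}$ for $k=1,2,3$, with $C$ independent of $\Lambda$.

If $\chi\le1/4$, then $f$ and $B$ agree to second order at $x$, and $(\star)$ holds.

If $\chi\ge3/4$, take $v$ from Lemma 4.3(c), or $v=-e_1$ on the middle half of a ramp. Then
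$$\partial_vf=(1-\psi)\partial_vB+\psi\,\partial_v(F-S)-\psi'H\,\partial_v\chi\ge\theta/4.$$

Finally, let $1/4<\chi<3/4$. Put $s=\ell(\chi-1/4)$ and $\Theta=\psi(\chi)H$. By (7), $c\le|\nabla s|\le C$. For large $\Lambda$,
$$|\nabla\Theta|\ge c\Lambda s^2-Cs^3/\ell\ge c'\Lambda s^2.$$
Assume $|\nabla f|\le1/4$, since otherwise we are done. Then $\Lambda s^2\le C$, so $\Theta=s^3V$ near $x$. For fixed $\Lambda$,
$$\nabla\Theta=3s^2V\nabla s+O(1/\ell),\qquad\Delta\Theta=6sV|\nabla s|^2+O(1/\ell).$$

If $|\nabla\Theta|\le1/4$, then $|\nabla B|\le1/2$. Hence $\Delta B\le-1/4$ and $\Delta f\le-1/8$. Otherwise $\Lambda s^2\ge c$, so $\Delta\Theta\ge c\sqrt\Lambda$. Then $\Delta f\le nC_0-c\sqrt\Lambda\le-1$ for large $\Lambda$. ∎

From now on, $\psi$ is mollified at scale $\ell^{-5}$. This makes $f$ smooth and changes it by $O(\ell^{-2})$ in $C^2$. It preserves the bounds on third derivatives and the constant values of $\psi$ near $0$ and $1$. Lemma 4.4 remains valid after decreasing $c_0$.

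### C. Nested Networks

Fix integers $L\ge1$, $m\ge3n$ and $A\ge\max\{2\Lambda,3/\theta\}$. Let $p$ be a large even integer. Constants may now depend on $L$ and $m$, and $o(1)$ refers to $p\to\infty$. Put
$$b=p^{3(n-1)},\qquad m_j=m+3(L-j),\qquad G_j=p^{m_j},$$
$$\ell_j=p^{m/2+4n}(Ap)^{(n-1)(L-j)},\qquad R_j=\ell_j(Ap)^{m_j}.$$
The exponent of $p$ in $\ell_j^3/(bR_{j-2})$ is $3n-1+(2n-5)(L-j)$. Since $n\ge3$,
$$bR_{j-2}=o(\ell_j^3)\qquad(1\le j\le L+1).\tag{10}$$

**Grids.** A *level-$j$ point* has coordinates of the form $\ell_j\sum_{i\ge0}d_i(Ap)^i$, with digits $0\le d_i<p$. Its *parent* is the level-$(j-1)$ point obtained by setting the lowest $n-1$ digits to zero. The two are within distance $\ell_{j-1}/A$.

A *level-$j$ box* is obtained by fixing all but the lowest $m_j$ digits of each coordinate. It has $G_j^n$ points and side at most $R_j$. Its *lines* are the maximal axis-parallel segments joining its points.

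The children of the points of a level-$(j-1)$ box $Q$ split into level-$j$ boxes, with $p^{n+2}$ boxes along each axis. They also span the *level-$j$ lines of $Q$*, each of which has a parent line in $Q$. We divide these children into a first and a second half according to $x_1$.

**Platforms.** The *canonical path* from $a$ to $a'$ in a box changes the coordinates in order. It is carried by $n$ lines, one in each direction. For independent uniform $a,a'$, each of these lines is uniform in its direction.

Let $\mathcal L$ be a family of lines that omits at most a fraction $\eta<1/(4n)$ in each direction. Call $a$ *central* if, for more than half of all $a'$, these $n$ lines belong to $\mathcal L$. By Markov's inequality, at most a fraction $2n\eta$ of the points are not central. Any two central points are joined through a common $a'$.

The *hull* of $\mathcal L$ is the union of its lines that contain a central point. It is connected, contains all central points, and omits at most a fraction $(2n+1)\eta$ of the lines in each direction. At level $j$ its intrinsic diameter is $O(R_j)$.

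A *platform* is such a hull, subdivided into edges of length $\ell_j$. At level $0$ we use one fictitious platform, consisting of all lines of the box that contains the origin. Its floor is $\kappa$ and its sink is the origin.

**Configurations.** For $1\le j\le L$, a level-$j$ network has spacing $\ell_j$. It is a chain of at most $b$ disjoint platforms, joined by simple paths called *corridors*. These parts meet only at consecutive endpoints.

Each corridor descends along all its edges. Its first edge is a ramp that leaves the last point of an $e_1$-line of a platform. The network lies on lines whose parents belong to one level-$(j-1)$ platform, its *host*, except for the final run in (R$_2$) below. A platform is *closed* if a corridor leaves it, and *open* otherwise.

A *configuration* is a family of networks that obeys the following rules.

- (R$_1$) Each platform of level less than $L$ hosts one network. Each closed level-$L$ platform hosts a *drain*, which is a network of spacing $\ell_{L+1}$ lying on its lines and its outgoing ramp. There is one open platform at each level $0,\dots,L$, and each is hosted by the preceding one.
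- (R$_2$) A network whose host is closed ends with a straight descending run in direction $e_1$. This run follows the host's outgoing ramp to its far end.
- (R$_3$) Every sink is the end of such a run or lies on a platform. A sink on a platform is a vertex of the hosted network, unless that platform is the open one of level $L$.
- (R$_4$) Heights at level $j$ are $O(bR_{j-1})$.

For a level-$j$ network $\mathcal N$, let $S_{\mathcal N}$ start at $0$ and increase by $Z_j=2\Lambda\ell_{j+1}^3$ across each ramp. Since $bZ_j\le\ell_j^3$, this is a staircase. Drains have no ramps.

Let $B_{\mathcal N}$ be the floor of the network that contains the host, or $\kappa$ if $j=1$. Let $\omega_{\mathcal N}$ be the function $\omega_a$ of the host's outgoing ramp, or $0$ if the host is open. The configuration defines
$$f=\kappa-\sum_{\mathcal N}(1-\omega_{\mathcal N})\,\psi(\chi_{\mathcal N})\,H_{\mathcal N},\qquad H_{\mathcal N}=\Lambda\ell_j^3+B_{\mathcal N}-F_{\mathcal N}+S_{\mathcal N}.\tag{11}$$
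Each network is thus dug into the floor of its host. It disappears where that floor drops along the outgoing ramp.

**Lemma 4.5.** The function $f-\kappa$ is smooth, is supported in $B(0,CR_0)$, and satisfies $|D^k(f-\kappa)|\le C\ell_1^{3-k}$ for $0\le k\le3$.

Suppose that the heights on the open level-$L$ platform equal a constant plus $\lambda\ell_L$ times the graph distance to a vertex $o$. Then $(\star)$ holds outside $B(o,8n)$. On that ball $D^2f\succeq cI$, and $f$ has a critical point within distance $O(1/\ell_L)$ of $o$.

*Proof.* Since $A\ge3/\theta$, the tube of a level-$j$ network lies within distance $\theta\ell_{j-1}$ of its host and the host's outgoing ramp. The parent cutoff equals $1$ there. In particular, distinct networks of the same level have disjoint tubes.

By (R$_4$) and (10), $|B_{\mathcal N}|+|F_{\mathcal N}|\le\ell_j^3$. So each level-$j$ term has $k$th derivatives $O(\ell_j^{3-k})$. This proves the first assertion.

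By induction on the level, where $\chi_{\mathcal N}=1$ and $\omega_{\mathcal N}=0$, the partial sum of (11) through level $j$ equals $F_{\mathcal N}-S_{\mathcal N}$ plus a constant.

Given $x$, take the deepest network $\mathcal N$ with $\chi_{\mathcal N}(x)>0$ and $\omega_{\mathcal N}(x)<1$. Deeper terms vanish to infinite order at $x$. If no such network exists, then $f$ agrees with $\kappa$ to infinite order and $|x|>8n$, so $(\star)$ holds. Otherwise, we drop the subscript $\mathcal N$, except on $\omega_{\mathcal N}$, and distinguish three cases.

*Case 1: $x$ lies along the middle half of the host's outgoing ramp.* Up to a constant, $f=B-Z_{j-1}\omega_{\mathcal N}-\nu H$, where $\nu=(1-\omega_{\mathcal N})\psi(\chi)\in[0,1]$. Also $H\le Z_{j-1}$. By (R$_2$) and Lemma 4.3(d),
$$\partial_1f=(1-\nu)\,\partial_1B+\nu\,\partial_1F-\big(Z_{j-1}-\psi(\chi)H\big)\,\partial_1\omega_{\mathcal N}\le-1/32.$$

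*Case 2: Case 1 does not apply, and $\chi(x)<1$.* By (R$_3$), $x$ is more than $8n$ away from every sink of the parent network. Lemmas 4.3(b) and 4.4 give $(\star)$.

*Case 3: Case 1 does not apply, and $\chi(x)=1$.* Now $f$ has the same derivatives as $F-S$. On the middle half of a ramp of $\mathcal N$, Lemma 4.3(d) gives $\partial_1f\le-1/32$. Elsewhere Lemma 4.3(b) gives $(\star)$, unless $x$ is within $8n$ of a sink.

That sink is not the end of a final run, where $\omega_{\mathcal N}=1$. It is not a vertex of a hosted network, because $\mathcal N$ is deepest. Hence it is $o$, and Lemma 4.3(e) gives the remaining claims. ∎

**Lemma 4.6.** If $R_0\le c\varepsilon^{-1/2}$, every function (11) can be transferred to a cost $\phi_f\in\mathcal B$, continuously in $f$. There is also a continuous map $\Pi:M\to\mathbb R^n$, independent of $f$, such that:

(a) The measurement of $\phi_f$ at $z$ depends only on the restriction of $f$ to $B(\Pi(z),1)$.

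(b) Under the additional hypothesis of Lemma 4.5, $\phi_f\in\mathcal F_\varepsilon$. Moreover, every $z$ with $\phi_f(z)-\min\phi_f\le\varepsilon^{3/2}$ has $\Pi(z)\in B(o,8n)$.

*Proof.* A compact connected boundaryless manifold carries a Morse function with exactly one local minimum [21]. After scaling, it has small $C^3$ norm and equals $c_1|u|^2$ in a chart $|u|\le1$.

Let $\mu=C_1\varrho$ and $\sigma>0$. On $|u|\le1/4$, set $\phi_f=\sigma\mu^3f(u/\mu)$. The hypothesis ensures that this function is radial for $|u|\ge1/8$. On $1/4\le|u|\le1/2$, interpolate its radial derivative to $2c_1|u|$ with a fixed smooth step. Outside, use the Morse function plus the matching constant. Take $\Pi$ equal to $u/\mu$ on $|u|\le1/2$, cut off to zero outside the chart.

Since $\mu\ell_1\le1$, Lemma 4.5 gives $\phi_f\in\mathcal B$ for a small constant $\sigma$. Now choose $C_1$ large, and then $c$ small. This gives (a).

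For (b), property $(\star)$ becomes a gradient of size at least $c\sigma\mu^2$ or a coordinate Hessian eigenvalue at most $-c\sigma\mu$. The covariant Hessian differs from the coordinate Hessian by $O(|\operatorname{grad}\phi_f|)$. So the alternative in (B$_2$) holds at these points. It also holds on the annulus, where the radial derivative is at least $\sigma\mu^2/2$. Outside, it holds for small $\varepsilon$ by the Morse property.

On the image of $B(o,8n)$, the Hessian is at least $c\sigma\mu\ge\varrho$, and the gradient has norm at least $c\sigma\mu\,d(\cdot,z^*)$. This completes (B$_1$) and (B$_2$). On the boundary of this set, the optimality gap is at least $c\sigma\mu^3>\varepsilon^{3/2}$. By (4), the same holds outside it. ∎

### D. The Adversary

Put $K_0=p^{(n-1)(m-4)}$.

**Proposition 4.7.** Let $p$ be large and $R_0\le c\varepsilon^{-1/2}$. If
$$J+K/K_0+3\le b^L,\tag{12}$$
then no algorithm with $J$ jumps and $K$ measurements satisfies (2).

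*Proof.* We may force the algorithm to stop before it exceeds either budget, on any cost. Divide its run into *stages*. A stage ends at a jump, at termination, or after $K_0$ measurements. Treat the output as a measurement in one more stage. By (12), there are at most $b^L-1$ stages.

We maintain a configuration and use a new level-$L$ platform for each stage. Each stage *marks* at most $K_0$ points of $\mathbb R^n$, including the images under $\Pi$ of its measurements.

A level-$j$ segment is *free* if it is more than $2\ell_j$ away from all marked points. Adding free edges, or changing the heights on a free platform, does not alter $f$ within distance $1$ of a marked point. By Lemma 4.6(a), these operations preserve the run so far. Every platform will be free when it is built.

Call a marked point *recent* for a network if it was marked after the host was built. A line whose parent lies in the host is automatically far from all other marked points. A level-$(j-1)$ platform stays open for at most $b^{L-j+1}$ stages. So the number of recent points for a level-$j$ network under construction is at most
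$$K_0b^{L-j+1}=p^{-(n-1)}G_j^{n-1}.\tag{13}$$

We maintain the invariant that level-$j$ platforms omit at most a fraction $\eta_j$ of their lines in each direction. Here $\eta_0=0$ and $\eta_j=C(\sqrt{\eta_{j-1}}+1/p)$. All these fractions are $o(1)$.

*Step 1: Choosing the boxes inside a host.* Let a level-$(j-1)$ platform have box $Q$, and put $\eta=\eta_{j-1}$. The *candidates* are the level-$j$ boxes in the first half of $Q$.

For candidates $Q',Q''$, define a random *transfer*. Choose independently and uniformly an $e_1$-line of $Q'$, an $e_1$-line of $Q''$, and a level-$j$ grid hyperplane $x_1=\text{const}$ in the second half of $Q$. Extend both lines to the hyperplane and join them there by the canonical path.

Let $q(Q',Q'')$ be the probability that one of the $n-1$ lines of this path has its parent outside the host. Define $q(Q',Q)$ in the same way, with the second line uniform among all level-$j$ $e_1$-lines of $Q$. Let $q(Q')$ be the sum, over directions, of the fraction of lines of $Q'$ whose parent is outside the host.

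For independent uniform candidates, each line just mentioned is uniform over at least half of the level-$j$ lines of $Q$ in its direction. So each of the three quantities has mean at most $2n\eta$. By Markov's inequality, all but a fraction $O(\sqrt\eta)$ of the candidates satisfy
$$q(Q')+q(Q',Q)+\mathbb E_{Q''}\,q(Q',Q'')\le\sqrt\eta.\tag{14}$$
For such a $Q'$, all but a fraction $\eta^{1/4}$ of the candidates $Q''$ have $q(Q',Q'')\le\eta^{1/4}$.

The candidates have $p^{(n+2)(n-1)}$ different projections along $e_1$, and $b$ is $o(1)$ times this number. We can therefore greedily choose $b$ candidates that satisfy (14), have distinct projections, and have $q\le\eta^{1/4}$ for consecutive pairs. The hosted platforms will occupy these boxes in order. At level $1$ every candidate qualifies, and we begin with the one containing the origin.

*Step 2: Building a platform.* In its assigned box, take the free lines whose parents lie in the host, and form their hull. A marked point is close to $O(1)$ lines. So (13) and (14) give the invariant.

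If the level $j$ is less than $L$, apply Step 1 to the new platform and recursively build its first hosted platform. No point is recent for that hosted network. Hence centrality in its first box depends only on the parent of a point. Some central point is therefore a level-$j$ point, and it belongs to both platforms.

On the new level-$j$ platform, let the heights be a constant plus $\lambda\ell_j$ times the graph distance to this point. This gives (R$_3$). Heights at level $L$ are chosen in Step 3. In both cases, the additive constant is fixed by the incoming corridor, or is zero if there is none.

We initialize the construction by building the first platform of level $1$.

*Step 3: Answering a stage.* Let $\mathcal V$ be the set of level-$L$ points on the open level-$L$ platform. Let $\operatorname{dist}$ be the graph distance in that platform. Choose $T_0=O(R_L)$ larger than $\lambda\ell_L$ times its graph diameter. For $w\in[0,1]^{\mathcal V}$, assign the heights
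$$h_w(v)=\min_{a\in\mathcal V}\big(\lambda\ell_L\operatorname{dist}(v,a)-T_0w_a\big)+\text{const}.\tag{15}$$
This gives a continuous family of costs $\phi_w\in\mathcal B$, all consistent with the run so far. Apply $\Pi$ to the next $K_0$ points of the current plan, evaluated at $\phi_w$. The resulting points $x_k(w)$ are continuous in $w$.

For each line $\gamma$ of the box, choose a continuous function $c_\gamma(w)\in[0,1]$. It equals $1$ if $\gamma$ is outside the platform or within distance $2\ell_L$ of some $x_k(w)$. It equals $0$ if $\gamma$ is in the platform and at distance at least $3\ell_L$ from all $x_k(w)$.

Let $q_a(w)$ be the mean over $a'$ of the sum of $c_\gamma(w)$ over the $n$ lines of the canonical path from $a$ to $a'$. Its mean over the box is at most
$$n\eta_L+O(K_0/G_L^{n-1})=o(1).$$
Every point with $q_a(w)<1/2$ belongs to $\mathcal V$. By Brouwer's theorem, the continuous self-map
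$$w\longmapsto\big(\min\{1,(2-4q_a(w))_+\}\big)_{a\in\mathcal V}$$
of $[0,1]^{\mathcal V}$ has a fixed point $w$. Run the stage on $\phi_w$, and mark all the points $x_k(w)$.

Some $a$ has $q_a(w)\le1/4$, and hence $w_a=1$. By the choice of $T_0$, every minimizer in (15) has $w_a>0$. Thus every sink on the platform has $w_a>0$, and so $q_a(w)<1/2$.

All sinks are therefore central for $\mathcal L=\{\gamma:c_\gamma(w)<1\}$. This family consists of free lines of the platform and omits a fraction $o(1)$. Its hull contains all the sinks and will be the drain.

*Step 4: Moving to the next platform.* Let $k\ge1$ be the largest level whose open platform is not the $b$th of its network. It exists because fewer than $b^L$ stages have occurred. Determine the lines of the next level-$k$ platform by Step 2. We close the open platforms of levels $k,\dots,L$ with corridors chosen at random.

Make the following independent uniform choices:

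- an $e_1$-line $\gamma_L$ of the open level-$L$ box;
- an $e_1$-line $\gamma'_k$ of the next level-$k$ box;
- for $k<j\le L$, a level-$j$ $e_1$-line $\gamma'_j$ of the open level-$(j-1)$ box, whose parent we call $\gamma_{j-1}$;
- for $k\le j\le L$, a hyperplane as in Step 1.

The level-$j$ corridor starts at the last point of $\gamma_j$, runs forward to its hyperplane, and transfers to the extension of $\gamma'_j$. For $j=k$, it then runs back to the last point of $\gamma'_k$. For $j>k$, it runs forward to the far end of the host's new ramp.

Each of the following conditions holds with probability $1-o(1)$.

1. Each $\gamma_j$ belongs to its open platform, $\gamma_L$ belongs to the drain, and $\gamma'_k$ belongs to the new platform. This follows from the bounds on the omitted fractions.
2. All transfer lines have parents in their hosts. This follows from Step 1.
3. The $n+1$ lines that carry the level-$j$ corridor are free. Each has $n-1$ independent transverse coordinates, each uniform on at least $G_j$ values. So it passes near a given point with probability $O(G_j^{-(n-1)})$, and (13) applies.
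4. These lines miss all earlier corridors of the same network, and $\gamma_j,\gamma'_j$ are not collinear. There are $O(b)$ earlier segments, and each is met with probability $O(G_j^{-(n-2)})$. Moreover, $b/G_j=o(1)$ and $n\ge3$.

The number of levels is fixed, so some choice satisfies all four conditions. The corridors also miss the earlier platforms, which lie in the first half and have other projections along $e_1$. Each final run is free because the ramp it follows is free.

Let the heights descend along the corridors. Prolong the drain along the ramp that leaves $\gamma_L$. Give it heights equal to $\lambda\ell_{L+1}$ times the graph distance to its new endpoint. Then complete Step 2 for the new platform.

Rules (R$_1$)–(R$_3$) hold by construction. Rule (R$_4$) holds because each of the $O(b)$ parts of a level-$j$ network changes the height by $O(R_{j-1})$.

*Step 5: The final cost.* After the output stage, the new open level-$L$ platform is free. Choose a vertex $o$ on it, and assign heights as in Lemma 4.5. The resulting cost belongs to $\mathcal F_\varepsilon$ and reproduces the entire run. The point $\Pi(\hat z)$ is marked, so it lies outside $B(o,8n)$. By Lemma 4.6(b), the output violates (2). ∎

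### E. Proof of the Lower Bound

Consider a successful algorithm with budgets $J$ and $K$. Every jump follows a measurement, and $\Phi$ is nonincreasing in $J$. We may therefore assume $J\le K$.

Fix a large integer $D$. For $L\ge1$, put
$$m=\Big\lfloor\tfrac23\big(D-4n-(n+2)L\big)\Big\rfloor.$$
Let $L_*$ be the largest $L$ for which $m\ge3n$. Then $L_*=D/(n+2)-O(1)$. Here and below, the $O(1)$ terms depend only on $n$.

For the finitely many $L\le L_*$, we have $R_0\le Cp^D$. We can thus choose an even $p$ of order $\varepsilon^{-1/(2D)}$ for which Proposition 4.7 applies to all of them.

Suppose first that $b^{L_*}<2(J+3)$. Then
$$K\ge J\ge p^{\alpha D-O(1)},\qquad\Phi(\varepsilon,J)\le p^{\alpha D+O(1)}.$$

Otherwise, let $L\le L_*$ be the least positive integer with $b^L\ge2(J+3)$. Proposition 4.7 gives
$$K>\tfrac12b^LK_0=\tfrac12p^{(n-1)(3L+m-4)}.$$
We have $J+1\ge b^{L-1}/6$ and $D=\frac32m+(n+2)L+O(1)$. In base $p$, the first term of $\Phi$ therefore has exponent at most
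$$(n-1)\Big(m+\tfrac{2(n+2)}3L-\tfrac{2n-5}3L\Big)+O(1)=(n-1)(3L+m)+O(1).$$
The second has exponent $(n-1)\big(3L+\frac{9m}{2(n+2)}\big)+O(1)$, which satisfies the same bound because $n\ge3$.

In both cases, $K\ge p^{-O(1)}\Phi(\varepsilon,J)\ge\varepsilon^{O(1/D)}\Phi(\varepsilon,J)$ for small $\varepsilon$, uniformly in $J$. Taking $D$ large in terms of $n$ and $\delta$ completes the proof of Theorem 3.1. ∎

## V. Conclusions and Outlook

For strict-saddle costs with a unique local minimizer, on any compact connected boundaryless manifold of dimension at least three, we determined the optimal exponents relating jumps and measurements for deterministic algorithms. They depend only on the dimension. The obstruction is a fixed point in the space of costs, so it is not removed by a favorable initial condition, more controller states, or time-varying feedback.

The factor $\varepsilon^{o(1)}$ between our bounds remains to be removed. The theorem does not cover surfaces or randomized algorithms. The corresponding trade-off for stochastic hybrid dynamics, a direction proposed in [1], is a natural next question.
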